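# Paying Once per Switch: Horizon-Free Operators for Approximate Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming pays for its approximation error at every time step, so its guarantees become empty when the horizon is long or the time step is short. We show that it need pay only when the action changes. We introduce the *persistent Bellman operator*, which repeats an action up to a stopping time and charges a small artificial cost for switching. If its iterates are fitted to within $\varepsilon$, a simple deterministic policy comes within $5\varepsilon N$ of every policy that makes $N$ action switches. This holds in every discounted MDP with finitely many actions, and neither the bound nor the number of iterations depends on the horizon. We implement the method with $O(\varepsilon^{-2})$ regressions per action, and give a horizon-free bound for learning it from off-policy trajectories with a misspecified function class. For Lipschitz controlled diffusions the loss is $O(\varepsilon^{1/3})$, uniformly in the time step. Both rates are optimal among methods that back up repeated actions. Neither is attainable by advantage learning, by the consistent Bellman operator, or from backups of fixed duration.

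---

A value-based method fits a sequence of value functions, each with some error. Scale the values to $[0,1]$, let $\varepsilon$ bound each error, and let $H$ be the effective horizon. Approximate value iteration then loses $O(\varepsilon H^2)$ (Bertsekas and Tsitsiklis 1996). The best general bounds are $O(\varepsilon H)$. They are obtained with nonstationary policies (Scherrer and Lesner 2012), regularization (Vieillard et al. 2020), or confident policy updates (Weisz et al. 2022), and the last of these papers shows that linear growth is unavoidable in the worst case. Such bounds say nothing once $H$ exceeds $1/\varepsilon$. Yet we can make $H$ as large as we like just by sampling the same physical system more often.

This difficulty motivated advantage learning (Baird 1999) and the *gap-increasing operators* of Bellemare et al. (2016). The latter authors argued that widening the gap between the best action and the others protects a policy from approximation error, especially at fine time scales. Their best Atari results came from an operator that favours repeated actions. Their theorem assumes an exact representation, however, and they asked whether some operator is maximally efficient for a given MDP. Later work enlarged the family (Lu, Squillante, and Wu 2019), gave error bounds that grow with $H$ (Kozuno, Uchibe, and Doya 2017), rescaled advantages with the time step (Tallec, Blier, and Ollivier 2019), and repeated actions for a fixed duration (Metelli et al. 2020).

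In this paper we give an operator whose sensitivity to approximation error does not depend on the horizon at all. The factor $H$ is replaced by the number $N$ of action switches made by the policy we compete with. We always have $N\le H$, and $N$ can stay bounded as $H\to\infty$. The switching times may depend on the state in any way, and the algorithm does not need to know $N$. Horizon-free results are known for *statistical* error in correctly specified models (Li, Wang, and Yang 2021; Zhang et al. 2024). To our knowledge, no such result was known for *approximation* error in general MDPs.

Switching costs themselves are not new. Optimal switching is classically reduced to repeated optimal stopping (e.g. Carmona and Ludkovski 2008). In reinforcement learning, Mann, Mankowitz, and Mannor (2014) penalize the interruption of options, and Harb et al. (2018) interpret this penalty as a margin that might compensate for approximation error. Our contribution is to show what such a margin can guarantee, how to compute the operator without the horizon reappearing, and that the resulting rates cannot be improved.

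## Background

Let $(\mathcal X,\mathcal A,P,R,\gamma)$ be an MDP with a Borel state space and a finite action set. Put $H:=1/(1-\gamma)$. Unless stated otherwise, rewards lie in $[0,1-\gamma]$, so returns lie in $[0,1]$. Policies may randomize and may depend on past states and actions. We write $V^\pi$ for the value of $\pi$, $V^*$ for the optimal value, and $\mathcal T$ for the Bellman operator. For a Q-function $Q$ we write $V(x):=\max_aQ(x,a)$. The expectation over $x'\sim P(\cdot\,|\,x,a)$ is $\mathbf E_P$.

**Definition 1.** The *switch count* of $\pi$ from $x$, which includes the first choice of action, is
$$N^\pi(x):=1+\mathbf E^\pi_x\sum_{t\ge1}\gamma^t\,\mathbb I[a_t\ne a_{t-1}]\;\le\;H .$$
For $c\ge0$ we put $V^*_c:=\sup_\pi\,[V^\pi-cN^\pi]$.

**Definition 2.** Repeat action $a$ from $x_0=x$, and let $\sigma\in\{1,2,\dots,\infty\}$ be a stopping time. The *persistent backup* of a bounded function $Z$ is
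$$\mathcal B_{a,\sigma}Z(x):=\mathbf E\Big[\sum_{t<\sigma}\gamma^tR(x_t,a)+\gamma^\sigma Z(x_\sigma)\Big].$$

The ordinary backup is the case $\sigma=1$. We use the standard theory of discounted optimal stopping (Shiryaev 1978). The function $W:=\sup_\sigma\mathcal B_{a,\sigma}Z$ is the unique bounded solution of
$$W(x)=R(x,a)+\gamma\,\mathbf E_P\max\{W(x'),Z(x')\}.\tag{1}$$
The right side is a monotone contraction in $W$. Hence a bounded function satisfying (1) with $\ge$ lies above $W$, and one satisfying it with $\le$ lies below $W$. The map $Z\mapsto W$ is monotone and nonexpansive in supremum norm.

A *killed trajectory* consists of the states $x_0,\dots,x_T$ and their rewards, where $T$ is independent and $\Pr(T\ge t)=\gamma^t$. An *$a$-run* is a killed trajectory that uses only action $a$. Its *label* for $(\sigma,Z)$ is $Z(x_\sigma)$ if $\sigma\le T$, and $H\,R(x_T,a)$ otherwise. The label has mean $\mathcal B_{a,\sigma}Z(x_0)$, and it lies in $[0,1]$ whenever $Z$ does.

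## The Persistent Bellman Operator

Consider a single state with two actions, paying $1-\gamma$ and $0$. Their optimal Q-values are $1$ and $\gamma$. An error of order $1/H$ reverses this ranking and loses the whole return. The gap is small because the Bellman operator assumes that a bad action can be abandoned at once and for free. We withdraw that assumption.

**Definition 3.** The *persistent Bellman operator* with switching cost $\kappa\ge0$ is
$$\mathcal T_\kappa Q(x,a):=\sup_\sigma\,\mathcal B_{a,\sigma}(V-\kappa)(x).$$

This operator is monotone and maps $[0,1]$-valued functions to $[0,1]$-valued functions. In the example, its fixed point has action gap $1-\gamma+\gamma\kappa\ge\kappa$ for $\kappa\le1$, whatever the horizon. Unlike the operators of Bellemare et al., it does not in general preserve $V^*$.

Given an error level $\varepsilon$, *persistent value iteration* starts from $Q_0=0$ and computes, for $k=0,\dots,K-1$,
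$$F_k\approx\mathcal T_{3\varepsilon}Q_k,\qquad Q_{k+1}:=\max\{Q_k,F_k\}.\tag{2}$$
Here $F_k$ is any $[0,1]$-valued approximation. The maximum is represented by storing the fits, as in generalized policy improvement (Barreto et al. 2017).

The output is the *sticky policy* $\hat\pi$. It begins with a greedy action for $Q_K$. At each later state $x$ it keeps its current action $a$ if
$$V_K(x)-Q_K(x,a)\le2\varepsilon,$$
and otherwise switches to a greedy action. It needs no model and remembers only its last action.

Our main result allows the fits to be arbitrarily bad on an exceptional set of states.

**Theorem 1.** *Suppose that $|F_k(x,a)-\mathcal T_{3\varepsilon}Q_k(x,a)|\le\varepsilon$ for all $k<K$, all $a$, and all $x$ outside a set $\mathcal E$. Let $p^\pi(x)$ be the probability that a killed trajectory of $\pi$ from $x$ visits $\mathcal E$. Then for every policy $\pi$ and every state $x$,*
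$$V^\pi(x)-V^{\hat\pi}(x)\le\Big(4\varepsilon+\frac1K\Big)N^\pi(x)+p^\pi(x)+p^{\hat\pi}(x).$$
*In particular, if $\mathcal E=\emptyset$ and $K=\lceil1/\varepsilon\rceil$, then $V^{\hat\pi}\ge V^*_{5\varepsilon}$.*

The errors may be biased or adversarial, and may change from one iteration to the next. They do not compound because, while an action is held, the exact targets satisfy (1) with no error term. The fits matter only at switches, where the margin absorbs their error. All proofs are in the appendix.

The actions may themselves be policies from a finite library, since this again defines an MDP. The theorem then compares $\hat\pi$ with every way of stitching those policies together, at a price of $5\varepsilon$ per piece.

### Computing the Operator by Regression

Applying $\mathcal T_\kappa$ means solving an optimal stopping problem, and one might suspect that the horizon is hidden there. The usual regression method fits one function per time step (Longstaff and Schwartz 2001). We show that $1/\varepsilon$ regressions suffice.

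Fix an action $a$ and a bounded function $Z\le1$. The *descending sweep* starts from $u_0=1$ and performs the following steps for $j=0,\dots,J-1$.

1. Put $S_j:=\{x:u_j(x)\le Z(x)\}$, and let $\sigma_j$ be the first $t\ge1$ with $x_t\in S_j$.
2. Fit a $[0,1]$-valued function $g_j$ to $G_j:=\mathcal B_{a,\sigma_j}1$.
3. Put $u_{j+1}:=u_j-(1-g_j)/J$.

The estimate is lowered gradually, and a state becomes a stopping state once the estimate reaches $Z$ there. Each fit is an ordinary regression, with labels in $[0,1]$ read from single $a$-runs.

**Theorem 2.** *If $\|g_j-G_j\|_\infty\le\varepsilon$ for all $j$, then*
$$\big\|u_J-\sup_\sigma\mathcal B_{a,\sigma}Z\big\|_\infty\le2\varepsilon+1/J .$$

Take $J=K=\lceil1/\varepsilon\rceil$, and run (2) at error level $3\varepsilon$ with the sweep supplying the fits.

**Corollary 1.** *In any MDP, $|\mathcal A|\lceil1/\varepsilon\rceil^2$ regressions of persistent backups, each uniformly accurate to $\varepsilon$, yield a deterministic policy with*
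$$V^{\hat\pi}\ge V^\pi-13\,\varepsilon N^\pi\qquad\text{for all }\pi .$$

The nested stopping sets are related to the retirement problems of Whittle (1980) and to the representation theorem of Bank and El Karoui (2004). Chen and Goldberg (2018) also reach depth $O(1/\varepsilon)$ for optimal stopping, through nested conditional expectations of path-dependent quantities. The sweep fits functions of the current state only, and amplifies their errors by a factor of two.

### Learning from Off-Policy Trajectories

Regression from finite data is seldom uniformly accurate. We now replace that hypothesis by assumptions on a function class and on the data. The data are $a$-runs started from a distribution $\nu$, and they can all be collected in advance. Performance is measured from a distribution $\mu$.

A finite class $\mathcal F$ of functions $\mathcal X\to[0,1]$ is *$\eta$-complete* if the following holds. Whenever every $Q(\cdot,a)$ is a maximum of members of $\mathcal F\cup\{0\}$, every $\mathcal T_{21\eta}Q(\cdot,a)$ is within $\eta$ of $\mathcal F$ in supremum norm. This is the analogue, for our operator, of small inherent Bellman error (Munos and Szepesvári 2008).

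Call a set *$\rho$-rare* if, for some action $a$, an $a$-run from $\nu$ visits it with probability at most $\rho$. The *coverage modulus* $\omega(\rho)$ is the supremum, over policies and $\rho$-rare sets, of the probability that a killed trajectory from $\mu$ visits the set.

**Theorem 3.** *Let $\mathcal F$ be $\eta$-complete with $0<\eta\le1/2$, and let $\zeta\in(0,1)$. Put*
$$K=\lceil1/\eta\rceil,\qquad m=\big\lceil2\eta^{-2}\ln(4K|\mathcal A||\mathcal F|/\zeta)\big\rceil .$$
*There is an algorithm that uses $Kn$ runs per action and, with probability at least $1-\zeta$, returns a sticky policy such that for all $\pi$,*
$$V^\pi(\mu)-V^{\hat\pi}(\mu)\le29\,\eta\,N^\pi(\mu)+2|\mathcal A|\,\omega(4Km/n).$$

If $\omega(\rho)\le C\rho$, the last term falls below $\eta$ after $\tilde O(C|\mathcal A|^2\eta^{-5}\log|\mathcal F|)$ runs in total. The horizon does not enter this count, even through a logarithm, although each run has expected length $H$. The algorithm is a pairwise tournament (cf. Devroye and Lugosi 2001; Xie and Jiang 2021). It compares two candidates at the first state of a run where they disagree.

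### Fine Time Scales

We now apply these results to systems in which optimal policies may switch more and more often as the time step shrinks. A *Lipschitz system* with time step $\tau\le1/2$ has $\mathcal X=\mathbb R^d$, $\gamma=1-\tau$, $R=\tau r$, and
$$x'=x+\tau\,v(x,a)+\sqrt\tau\,\Sigma(x,a)\,\xi,$$
where $\xi$ is standard Gaussian. We assume that $r\in[0,1]$ is $L$-Lipschitz, and that $v$ and $\Sigma$ are bounded by $L$ and $\frac14$-Lipschitz. Matrices carry the Frobenius norm. The constant $\frac14$ is the usual requirement that discounting outpace the separation of nearby trajectories. The noise may be degenerate or absent.

**Theorem 4.** *There is a constant $C=C(d,L)$ such that every Lipschitz system satisfies $V^*-V^*_c\le Cc^{1/3}$ for all $c\in(0,1]$. If $\Sigma=0$, the bound improves to $Cc^{1/2}$. Consequently, the policy of Corollary 1 loses $O(\varepsilon^{1/3})$, or $O(\varepsilon^{1/2})$ if $\Sigma=0$, uniformly in $\tau$.*

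The bound on $V^*-V^*_c$ is a discrete-time version of an estimate of Barles and Jakobsen (2005). We prove it by their method, which rests on Krylov's (2000) shaking of coefficients.

In these systems the hypotheses of Theorems 1 and 3 can be verified outright.

**Corollary 2.** *The following hold uniformly in $\tau$.*

1. *Evaluate the operator only on an $h$-net of $\mathbb R^d$ and extend it by Lipschitz interpolation. Then (2), with $\varepsilon=6Lh$ and $K=\lceil1/\varepsilon\rceil$, loses $O(h^{1/3})$, or $O(h^{1/2})$ if $\Sigma=0$.*
2. *Suppose the system is $\mathbb Z^d$-periodic, $\Sigma=I$ and $\nu=\mu$. Then any prescribed loss and confidence can be reached with a number of runs that does not depend on $\tau$.*

The first statement covers the regime of the bicycle experiment of Bellemare et al., where a single step crosses a tiny fraction of a grid cell.

## Limits on Other Operators

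Could a simpler operator do as well, or a more elaborate one do better? To answer this, define a *backup algorithm* to be any procedure that adaptively submits triples $(a,\sigma,Z)$, with $Z$ taking values in $[0,1]$, and receives functions within $\varepsilon$ of $\mathcal B_{a,\sigma}Z$. It then outputs a policy. Its queries, memory and computation are unlimited, so it may average iterates or amplify gaps at will. The method of Corollary 1 is a backup algorithm.

**Theorem 5.** *Let $0<\varepsilon\le1/2$. Each statement below holds for some two-action MDP and some errors of size at most $\varepsilon$.*

1. *Let $\mathcal T'Q\le\mathcal TQ$ for all $Q$, with equality at greedy actions. Then the greedy policies of the approximate iterates of $\mathcal T'$ from $Q_0=0$ lose $\min\{1,\varepsilon H\}$ at every iteration $k\ge1$, although an optimal policy has $N=1$.*
2. *A backup algorithm that uses only deterministic durations $\sigma$ loses at least $\frac{\gamma^3}8\min\{1,\varepsilon H\}$, although an optimal policy has $N\le2$.*
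3. *Any backup algorithm loses at least $\varepsilon N/4$, where $N$ is the switch count of an optimal policy. Here $N$ can be prescribed to within $1$, anywhere between $1$ and $\frac12\min\{H,1/\varepsilon\}$.*
4. *For small $\tau$, any backup algorithm loses $\Omega(\varepsilon^{1/3})$ on some Lipschitz system with $d=L=1$, and $\Omega(\varepsilon^{1/2})$ on one with $\Sigma=0$.*

Part 1 covers the whole family of Bellemare et al., including the consistent operator, advantage learning and persistent advantage learning. Part 2 covers one-step backups, frame skipping, and any combination of fixed durations. Thus, among backup algorithms, a horizon-free bound requires backups that stop in response to what they observe.

Part 3 is a worst-case statement. The next result holds for each MDP separately.

**Theorem 6.** *For every MDP $M$ and every $\varepsilon>0$, there is an MDP $M'$ with the same transitions and bounded rewards, possibly outside $[0,1-\gamma]$, such that:*

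1. *every persistent backup in $M'$ is within $\varepsilon$ of the same backup in $M$;*
2. *the optimal value of $M'$ equals $V^*_\varepsilon+\varepsilon$, computed in $M$.*

Suppose an algorithm receives backups from $M$ and knows only that they are accurate to $\varepsilon$. It cannot rule out $M'$, so it cannot promise a return above $V^*_\varepsilon+\varepsilon$. With $\mathcal E=\emptyset$ and $K=\lceil1/\varepsilon\rceil$, persistent value iteration promises $V_K-\varepsilon\ge V^*_{5\varepsilon}$. It keeps this promise in every bounded-reward MDP consistent with its fits (Lemmas 1 and 2).

This answers one form of the question of Bellemare et al. If efficiency means the return guaranteed under approximation error, then a single operator is maximally efficient for all MDPs at once, up to a constant factor in $\varepsilon$.

## Open Questions

**Computation under Completeness.** Corollary 1 uses only regression, but it requires accurate fits of hitting values, which may be irregular. Theorem 3 requires only completeness, but it compares all pairs of functions. We do not know whether its guarantee can be achieved in polynomial time, even for linear features.

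**A Single Stored Function.** Our policy uses the maximum of $K$ fits. Can the last iterate of some operator achieve the same bound under arbitrary errors?

**Learning What to Repeat.** If all good policies switch at nearly every step, our bound is of order $\varepsilon H$, like the earlier ones. A suitable library of base policies can make $N$ small again. Theorem 1 gives an objective for learning such a library.

## Concluding Remarks

We have shown that approximation error can be charged to action switches instead of time steps. The horizon then disappears from the loss, from the number of regressions and, under coverage, from the number of trajectories. Widening the action gap within a one-step operator cannot achieve this. It becomes possible when the gap comes from a switching cost, the backup follows an action until it is abandoned, and the policy respects a matching margin.

## Appendix

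We first prove the general guarantees, then the results for fine time scales, and finally the lower bounds.

## Theoretical Results: General MDPs

Assume the hypothesis of Theorem 1, and define
$$W_k:=\mathcal T_{3\varepsilon}Q_k,\qquad U_k(x,a):=\max\{W_k(x,a),\,V_k(x)-3\varepsilon\}.$$
Both take values in $[0,1]$, and by (1),
$$W_k(x,a)=R(x,a)+\gamma\,\mathbf E_P\,U_k(x',a).\tag{3}$$
The sequence $Q_k$ is nondecreasing, and hence so is $W_k$. Since $Q_{k+1}=\max_{j\le k}F_j$, it follows that
$$|Q_{k+1}(x,a)-W_k(x,a)|\le\varepsilon\qquad\text{for }x\notin\mathcal E.\tag{4}$$
Let $\theta$ be the first time $t\ge0$ with $x_t\in\mathcal E$, so that $p^\pi(x)=\mathbf E_x^\pi\gamma^\theta$. Write $R_t:=R(x_t,a_t)$.

**Lemma 1.** *For $x\notin\mathcal E$,*
$$V^{\hat\pi}(x)\ge V_K(x)-\varepsilon-p^{\hat\pi}(x).$$
*If $\mathcal E=\emptyset$, this holds for arbitrary bounded rewards.*

*Proof.* Write $W=W_{K-1}$ and $U=U_{K-1}$, and note that $U\le\max\{W,V_K-3\varepsilon\}$. Suppose $\hat\pi$ reaches $y\notin\mathcal E$ holding $a$, and then selects $a'$. We claim that
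$$U(y,a)\le W(y,a').\tag{5}$$
If it keeps $a$, then (4) gives $W(y,a)\ge Q_K(y,a)-\varepsilon\ge V_K(y)-3\varepsilon$, so $U(y,a)=W(y,a)$. If it switches, then $a'$ is greedy and (4) gives
$$W(y,a)\le Q_K(y,a)+\varepsilon<V_K(y)-\varepsilon\le W(y,a').$$
In this case $V_K(y)-3\varepsilon\le W(y,a')$ as well. This proves (5).

Along a trajectory of $\hat\pi$, put $w_t:=\mathbf E\big[\gamma^tW(x_t,a_t)\,\mathbb I[\theta>t]\big]$. Apply (3), using (5) when $x_{t+1}\notin\mathcal E$ and $U\le1$ otherwise:
$$w_t\le\mathbf E\big[\gamma^tR_t\,\mathbb I[\theta>t]\big]+w_{t+1}+\gamma^{t+1}\Pr(\theta=t+1).$$
Summing over $t$ and using $R\ge0$ gives $W(x,a_0)\le V^{\hat\pi}(x)+p^{\hat\pi}(x)$. The action $a_0$ is greedy, so $W(x,a_0)\ge V_K(x)-\varepsilon$ by (4). When $\mathcal E=\emptyset$, the bounds $U\le1$ and $R\ge0$ are not needed. ∎

**Lemma 2.** *Let $c=4\varepsilon+1/K$. For every policy $\pi$ and every $x\notin\mathcal E$,*
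$$V_K(x)+\varepsilon\ge V^\pi(x)-c\,(N^\pi(x)-1)-p^\pi(x).$$

*Proof.* Let $\bar W$ and $\bar U$ be the averages of $W_k$ and $U_k$ over $0\le k<K$. They satisfy (3), and $\bar U\ge\bar W\ge0$. For $y\notin\mathcal E$ and any actions $a,a'$, (4) gives
$$U_k(y,a)\ge V_k(y)-3\varepsilon\ge W_k(y,a')-4\varepsilon-\big(V_{k+1}(y)-V_k(y)\big).$$
The last terms telescope over $k$ to $V_K(y)\le1$. Therefore
$$\bar U(y,a)\ge\bar W(y,a')-c\,\mathbb I[a'\ne a].\tag{6}$$

Along a trajectory of $\pi$, put $w_t:=\mathbf E\big[\gamma^t\bar W(x_t,a_t)\,\mathbb I[\theta>t]\big]$. Apply (3), using (6) when $x_{t+1}\notin\mathcal E$ and $\bar U\ge0$ otherwise:
$$w_t\ge\mathbf E\big[\gamma^tR_t\,\mathbb I[\theta>t]\big]+w_{t+1}-c\,\gamma^{t+1}\Pr(a_{t+1}\ne a_t).$$
Sum over $t$ and use $\sum_{t\ge\theta}\gamma^tR_t\le\gamma^\theta$. This gives
$$w_0\ge V^\pi(x)-p^\pi(x)-c\,(N^\pi(x)-1).$$
Finally, $\bar W(x,\cdot)\le W_{K-1}(x,\cdot)\le V_K(x)+\varepsilon$, so $w_0\le V_K(x)+\varepsilon$. ∎

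**Proof of Theorem 1.** If $x\in\mathcal E$, then $p^\pi(x)=1$ and the bound is trivial. Otherwise the two lemmas give
$$V^\pi(x)-V^{\hat\pi}(x)\le c\,(N^\pi(x)-1)+2\varepsilon+p^\pi(x)+p^{\hat\pi}(x),$$
and $2\varepsilon\le c$. ∎

**Proof of Theorem 2.** Each step lowers $u_j$ by an amount in $[0,1/J]$, so the sets $S_j$ increase. Let $i(x)$ be the least $j<J$ with $x\in S_j$, and let $i(x)=J$ if there is none. Define
$$\bar G:=\frac1J\sum_{j<J}G_j,\qquad U(x):=1-\frac1J\sum_{j<i(x)}\big(1-G_j(x)\big).$$
Conditioning on the first transition gives
$$G_j(x)=R(x,a)+\gamma\,\mathbf E_P\Big[1-\mathbb I[x'\notin S_j]\big(1-G_j(x')\big)\Big].$$
Now $x'\notin S_j$ exactly when $j<i(x')$. Averaging over $j$ therefore gives
$$\bar G(x)=R(x,a)+\gamma\,\mathbf E_P\,U(x').\tag{7}$$

We have three facts about $U$.

- Since $G_j\le1$, we have $U\ge\bar G$, with equality where $i(x)=J$.
- By hypothesis, $|U(x)-u_{i(x)}(x)|\le\varepsilon$. Where $i(x)<J$ we have $u_{i(x)}(x)\le Z(x)$, and so $U(x)\le Z(x)+\varepsilon$.
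- If $i(x)=0$, then $u_0(x)=1\ge Z(x)$. Otherwise $u_{i(x)-1}(x)>Z(x)$. In both cases $u_{i(x)}(x)\ge Z(x)-1/J$, and so $U(x)\ge Z(x)-\varepsilon-1/J$.

Together they give
$$\max\{\bar G,\;Z-\varepsilon-1/J\}\le U\le\max\{\bar G,\;Z+\varepsilon\}.$$
By (7), $\bar G$ lies above the solution of (1) for $Z-\varepsilon-1/J$ and below the solution for $Z+\varepsilon$. By nonexpansiveness it is within $\varepsilon+1/J$ of the solution for $Z$. Finally, $u_J=\frac1J\sum_jg_j$ is within $\varepsilon$ of $\bar G$. ∎

**Proof of Theorem 3.** We run (2) with $\varepsilon=7\eta$, using $n$ fresh runs for each pair $(k,a)$. Fix such a pair and condition on the earlier data. Put
$$W:=\mathcal T_{21\eta}Q_k(\cdot,a),\qquad Z:=\max\{V_k-21\eta,\,0\}.$$
Since $W\ge0$, it solves (1) for this $Z$. By completeness, there is $f^*\in\mathcal F$ with $\|f^*-W\|_\infty\le\eta$.

*Stopping rules.* For $f\in\mathcal F$, let $\sigma_f$ be the first $t\ge1$ with $Z(x_t)\ge f(x_t)-\eta$, and put $G_f:=\mathcal B_{a,\sigma_f}Z$. Then
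$$G_f\le W\le f^*+\eta\quad\text{for all }f,\qquad\text{and}\qquad G_{f^*}\ge f^*-3\eta.\tag{8}$$
The first claim is immediate. For the second, note that $Z<W$ at times $1\le t<\sigma_{f^*}$, and that $Z\ge W-2\eta$ at time $\sigma_{f^*}$. Iterating (1) therefore gives $W=\mathcal B_{a,\sigma_{f^*}}\max\{W,Z\}\le G_{f^*}+2\eta$.

*The tournament.* For each ordered pair $(f,g)$, let $D_{f,g}:=\{x:f(x)-g(x)>6\eta\}$. The pair plays a match if at least $m$ runs visit $D_{f,g}$. For each of the first $m$ such runs, let $y$ be its first state in $D_{f,g}$. Let $Y$ be the label for $(\sigma_f,Z)$ of the remainder of the run, starting at $y$.

Eliminate $f$ if the average of $Y-g(y)-2\eta$ is at most zero, and eliminate $g$ otherwise. Take $F_k(\cdot,a)$ to be any function that is never eliminated, or an arbitrary member of $\mathcal F$ if there is none.

*Analysis.* By the Markov property and the memorylessness of $T$, we have $\mathbf E[Y\mid y]=G_f(y)$. By (8), the mean of $Y-g(y)-2\eta$ is at least $\eta$ when $f=f^*$, and at most $-\eta$ when $g=f^*$.

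Extend the data to an infinite sequence of independent runs. If $D_{f,g}$ is visited with positive probability, the first $m$ runs that visit it are independent and identically distributed. The statistic ranges over an interval of length $2$. By Hoeffding's inequality, each of the at most $2|\mathcal F|$ matches involving $f^*$ eliminates it with probability at most $e^{-m\eta^2/2}$.

Next, suppose a run visits $D_{f,g}$ with probability at least $2m/n$. By Chernoff's bound, the match then goes unplayed with probability at most $e^{-m/4}\le e^{-m\eta^2/2}$.

Hence, except with probability $4|\mathcal F|e^{-m\eta^2/2}\le\zeta/(K|\mathcal A|)$, two things hold. The function $f^*$ survives, and every unplayed match involving $f^*$ has visit probability below $2m/n$.

On this event the chosen survivor $\hat f$ played neither of its matches with $f^*$, since a match eliminates one of its players. So an $a$-run visits
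$$\mathcal E_{k,a}:=D_{\hat f,f^*}\cup D_{f^*,\hat f}$$
with probability at most $4m/n$. Outside this set, $|\hat f-W|\le7\eta$.

With probability at least $1-\zeta$ this holds for all $(k,a)$. For each $a$, the set $\bigcup_k\mathcal E_{k,a}$ is then $(4Km/n)$-rare. Let $\mathcal E$ be the union of these sets over $a$, so that $p^\pi(\mu)\le|\mathcal A|\,\omega(4Km/n)$ for every policy. Theorem 1 and $28\eta+1/K\le29\eta$ complete the proof. ∎

## Theoretical Results: Fine Time Scales

Consider the MDP whose state also records the last action, and in which each switch costs $c$. Its Bellman equation is
$$Q^\circ(x,a)=R(x,a)+\gamma\,\mathbf E_P\,U^\circ(x',a),\qquad U^\circ:=\max\{Q^\circ,V^\circ-c\}.\tag{9}$$
The first action is free here but is counted in $N^\pi$. Hence $V^\circ=V^*_c+c$, and a single policy attains $V^*_c$ at all states.

**Proof of Theorem 4.** Write $D(x,a):=\tau v(x,a)+\sqrt\tau\,\Sigma(x,a)\xi$, and fix $\delta\in(0,1]$. Let $Q^\delta$ be the bounded solution of
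$$Q^\delta(x,a)=\sup_{|e|\le\delta}\Big\{\tau r(x+e,a)+\gamma\,\mathbf E\,U^\delta\big(x+D(x+e,a),\,a\big)\Big\},$$
where $U^\delta:=\max\{Q^\delta,V^\delta-c\}$. It exists and is continuous, because the right side is a contraction on bounded continuous functions.

*Step 1: comparison with (9).* Put $\psi(z):=(|z|^2+\delta^2)^{1/2}$. We claim that
$$U^\delta(x,a)-U^\circ(y,a)\le3L\,\psi(x-y).\tag{10}$$
Let $z=x-y$ and $|e|\le\delta$. Put $s:=|z+e|\le\sqrt2\,\psi(z)$ and $z':=z+D(x+e,a)-D(y,a)$, using the same $\xi$ in both increments. Then
$$\mathbf E|z'|^2\le\Big(|z|+\frac{\tau s}4\Big)^2+\frac{\tau s^2}{16}\le|z|^2+\tau\Big(\frac{\sqrt2}2+\frac14\Big)\psi(z)^2\le|z|^2+\tau\psi(z)^2 .$$
By Jensen's inequality,
$$\gamma\,\mathbf E\psi(z')\le(1-\tau)(1+\tau/2)\,\psi(z)\le(1-\tau/2)\,\psi(z).$$
The one-step rewards differ by at most $\sqrt2\,\tau L\psi(z)$. Since $\sqrt2\,\tau+3(1-\tau/2)\le3$, the bound (10) is preserved when both equations are iterated from zero. It therefore holds in the limit.

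*Step 2: smoothing.* For $|e|\le\delta$, evaluate the equation for $Q^\delta$ at $x-e$ with the choice $e$:
$$U^\delta(x-e,a)\ge R(x,a)+\gamma\,\mathbf E_P\,U^\delta(x'-e,a).$$
Let $u_a$ be the convolution of $U^\delta(\cdot,a)$ with a standard mollifier supported in the ball of radius $\delta$. Averaging over $e$ gives
$$u_a(x)\ge R(x,a)+\gamma\,\mathbf E_P\,u_a(x').\tag{11}$$
By (10), we also have $u_a\le V^\circ+5L\delta$.

*Step 3: one function for all actions.* Fix an action $a_0$, and put $g:=u_{a_0}-u_a$. This is the mollification of a function bounded by $c$. Hence
$$|g|\le c,\qquad|\nabla g|\le C_dc/\delta,\qquad\|\nabla^2g\|\le C_dc/\delta^2.$$
We have $|\mathbf ED|\le\tau L$ and $\mathbf E|D|^2\le2\tau L^2$. Taylor's theorem gives
$$|g(x)-\gamma\,\mathbf E_P\,g(x')|\le\tau\Lambda,\qquad\Lambda:=C'c/\delta^2,$$
where $C'=C'(d,L)$. If $\Sigma=0$, the gradient bound alone gives the same inequality with $\Lambda:=C'c/\delta$.

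Combining this with (11) and $1-\gamma=\tau$, we obtain, for every action $a$,
$$u_{a_0}(x)+\Lambda\ge R(x,a)+\gamma\,\mathbf E_P\big[u_{a_0}(x')+\Lambda\big].$$
It follows that
$$V^*\le u_{a_0}+\Lambda\le V^*_c+c+5L\delta+\Lambda.$$
Take $\delta=c^{1/3}$, or $\delta=c^{1/2}$ if $\Sigma=0$. The last claim of the theorem follows with $c=13\varepsilon$, and is trivial when $13\varepsilon>1$. ∎

**Proof of Corollary 2.** Apply the calculation of Step 1, with $\delta=0$, to the iteration of (1). It shows that $\mathcal T_\kappa$ preserves $3L$-Lipschitz functions. Pointwise maxima preserve them too.

For part 1, extend a target $W$ from the net by
$$F(x):=\min\Big\{1,\ \inf_z\big[W(z)+3L|x-z|\big]\Big\},$$
where $z$ ranges over the net. If $W$ is $3L$-Lipschitz, then so is $F$, and $W\le F\le W+6Lh$. By induction, the hypothesis of Theorem 1 holds with $\mathcal E=\emptyset$. Theorem 4 gives the claim.

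For part 2, let $\mathcal F$ be a finite $\eta$-net inside the compact set of periodic $3L$-Lipschitz functions with values in $[0,1]$. This class is $\eta$-complete for every $\tau$.

It remains to bound $\omega$. Over $t$ steps, the likelihood ratio of any policy's state path to that of a constant action is a product of Gaussian shift densities. Its second moment is at most $e^{4L^2\tau t}$. Take $t=\lfloor s/\tau\rfloor$, so that $\Pr(T>t)\le e^{-s}$. By Cauchy–Schwarz,
$$\omega(\rho)\le\inf_{s\ge0}\Big[e^{-s}+\big(\rho\,e^{4L^2s}\big)^{1/2}\Big]\le2\rho^{1/(2+4L^2)}\qquad(\rho\le1).$$
Theorems 3 and 4 now let us choose $\eta$, and then $n$, independently of $\tau$. ∎

## Theoretical Results: Lower Bounds

We use an action-dependent form of potential shaping (Ng, Harada, and Russell 1999).

**Lemma 3.** *Let $\varphi$ be bounded, and put $R'(x,a):=R(x,a)+\varphi(x,a)-\gamma\,\mathbf E_P\,\varphi(x',a)$. Replacing $R$ by $R'$ changes $\mathcal B_{a,\sigma}Z(x)$ by*
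$$\varphi(x,a)-\mathbf E\big[\gamma^\sigma\varphi(x_\sigma,a)\big].$$

*Proof.* While $a$ is repeated, $\gamma^t\varphi(x_t,a)+\sum_{s<t}\gamma^s(R'-R)(x_s,a)$ is a bounded martingale. Apply optional stopping. ∎

**Proof of Theorem 5.** *Part 1.* Take a single state. Action 1 pays $\min\{\varepsilon,1-\gamma\}$, and action 2 pays nothing. At each iteration, add the error $-\varepsilon$ to action 1 and $+\varepsilon$ to action 2. If action 2 is greedy for $Q_k$, as it is for $Q_0$, then
$$Q_{k+1}(1)\le\gamma V_k<\gamma V_k+\varepsilon=Q_{k+1}(2).$$
So action 2 is the only greedy action for all $k\ge1$. It loses $\min\{\varepsilon H,1\}$.

In each remaining part we construct two MDPs whose permitted backups differ by at most $\varepsilon$. The algorithm can then be given the same answers in both. It suffices to show that every policy, possibly randomized, suffers the stated loss in one of them.

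*Part 2.* There are three states $s,w,o$ with zero reward, and three absorbing states with values $z$, $0$ and $1$. The action *take* moves $s,w,o$ to these absorbing states, respectively. The action *wait* moves $s$ to $w$. From $w$ or $o$, it moves to $o$ with probability $q$ and to $w$ otherwise. The two MDPs have $q=0$ and $q=\varepsilon$.

The backups of *take* agree. Under *wait*, the rewards agree, and at each fixed time the state distributions differ by at most $\varepsilon$ in total variation. So backups of fixed duration differ by at most $\varepsilon$.

When $q=0$ we have $V^*(w)=0$. When $q=\varepsilon$ we have $V^*(o)=\gamma$ and
$$V^*(w)=\frac{\gamma^2\varepsilon}{1-\gamma+\gamma\varepsilon}.$$
Choose $z$ to be half of this last value. At $s$, waiting then loses $\gamma z$ in the first MDP, and taking loses $\gamma z$ in the second. In one of them the policy loses at least
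$$\frac{\gamma z}2\ge\frac{\gamma^3}8\min\{1,\varepsilon H\}.$$
Both MDPs have optimal policies that change action at most once.

*Part 3.* Let $\ell:=\lceil\varepsilon H\rceil$. The state moves deterministically along $n$ blocks of $\ell$ states each, and is then absorbed with zero reward. The actions are $0$ and $1$. In the MDP with index $b\in\{0,1\}$, action $a$ pays $\varepsilon/\ell\le1-\gamma$ in block $i$ if $a\equiv i+b\pmod2$, and pays nothing otherwise.

For a fixed action, the difference between the two rewards sums to at most $\varepsilon$ in absolute value over any interval. By summation by parts, the same is true of discounted sums. So all backups differ by at most $\varepsilon$.

In either MDP, the policy that switches at each block boundary is optimal. It has $N=\sum_{i<n}\gamma^{i\ell}$ and value $\beta N$, where
$$\beta=\frac\varepsilon\ell\sum_{t<\ell}\gamma^t\ge\varepsilon\Big(1-\frac{\ell-1}H\Big)\ge\frac\varepsilon2.$$
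The values of any one policy in the two MDPs sum to $\beta N$. Hence it loses at least $\beta N/2\ge\varepsilon N/4$ in one of them. As $n$ grows, $N$ rises from $1$, in steps of at most $1$, towards
$$\frac1{1-\gamma^\ell}\ge\frac H\ell\ge\frac12\min\{H,1/\varepsilon\}.$$

*Part 4.* The actions are $a=\pm1$, and they do not affect the dynamics. These are either $x'=x+\sqrt\tau\,\xi$ or $x'=x+\tau$. For $\delta\le1$ and $\tau\le\min\{\delta^2,1/2\}$, the two MDPs have
$$r_\pm(x,a):=\tfrac12\big(1\pm a\,\delta\cos(x/\delta)\big).$$
We have $\mathbf E_Pe^{ix'/\delta}=\lambda e^{ix/\delta}$, where $\lambda=e^{-\tau/(2\delta^2)}$ in the first case and $\lambda=e^{i\tau/\delta}$ in the second. The two rewards are therefore related as in Lemma 3, with
$$\varphi(x,a)=\operatorname{Re}\frac{a\,\tau\delta\,e^{ix/\delta}}{1-\gamma\lambda}.$$
In the first case, $|1-\gamma\lambda|\ge1-\lambda\ge\tau/(4\delta^2)$. In the second, $|1-\gamma\lambda|\ge\gamma\sin(\tau/\delta)\ge\tau/(4\delta)$. So backups differ by at most $8\delta^3$ and $8\delta^2$, respectively. Choose $\delta$ to make this equal to $\varepsilon$.

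The values of any one policy in the two MDPs sum to $1$. In either MDP,
$$V^*(0)=\frac12+\frac{\delta\tau}2\sum_t\gamma^t\,\mathbf E|\cos(x_t/\delta)|\ge\frac12+\frac\delta4.$$
Here we used $|\cos u|\ge(1+\cos2u)/2$, together with
$$\sum_t\gamma^t\,\mathbf E\cos(2x_t/\delta)=\operatorname{Re}\frac1{1-\gamma\lambda'}>0,$$
where $\lambda':=\mathbf Ee^{2ix_1/\delta}$ has modulus at most $1$. The policy thus loses at least $\delta/4$ in one of the two MDPs. ∎

**Proof of Theorem 6.** Take $c=\varepsilon$ in (9), and put
$$\varphi(x,a):=V^\circ(x)-U^\circ(x,a)\in[0,\varepsilon].$$
Let $M'$ have the reward $R'$ of Lemma 3. By that lemma, every backup changes by at most $\varepsilon$. By (9),
$$R'(x,a)+\gamma\,\mathbf E_PV^\circ(x')=Q^\circ(x,a)+\varphi(x,a)=V^\circ(x)-\big(U^\circ(x,a)-Q^\circ(x,a)\big).$$
The last bracket is nonnegative, and it vanishes when $a$ is greedy for $Q^\circ$. Thus $V^\circ=V^*_\varepsilon+\varepsilon$ solves the Bellman optimality equation of $M'$, and so it is the optimal value of $M'$. ∎
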